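\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}

\title{A Single-Energy Proof of the Convergence Rate of\\ Multiobjective FISTA with Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $O(1/k^2)$ rate stated by Huang, Chen and Tang for the multiobjective accelerated proximal gradient method with nonmonotone backtracking. Earlier analyses use one energy for the rate and another to keep the iterates in the initial level set. We replace their auxiliary gap function by a sequence of numbers whose increments are the optimal values of the subproblems. One energy and one inequality then suffice. No Lagrange multipliers or estimates of the momentum coefficient are needed. The proof halves the stated constant and makes explicit the dependence on the initial Lipschitz estimate, which cannot be removed.
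\end{abstract}

\noindent\textbf{Keywords:} multiobjective optimization, FISTA, backtracking, merit function

\noindent\textbf{Mathematics Subject Classification:} 90C29, 90C25, 65K05

\section{Introduction}\label{sec:intro}

When several objectives are minimized at once, there is usually no common minimizer, and one looks for a point at which they cannot all be improved. We consider the composite problem
\begin{equation}\label{mop}
(MOP)\qquad \min_{x\in\mathbb{R}^n} F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i,
\end{equation}
where all $f_i$ and $g_i$ are convex and each $\nabla f_i$ is Lipschitz continuous with constant $L(f)$.

For $m=1$, Nesterov's method \cite{nesterov} and its composite version FISTA \cite{beck} converge at the rate $O(1/k^2)$. Scheinberg, Goldfarb and Bai \cite{sgb} kept this rate while letting the estimate of $L(f)$ move both up and down. Tanabe, Fukuda and Yamashita \cite{tfy} extended FISTA to \eqref{mop}, measuring progress by a merit function $u_0$. Huang, Chen and Tang \cite{hct} combined the last two methods. Their main theorem \cite[Theorem 9]{hct} is the estimate
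\begin{equation}\label{target}
u_0(x_k)\le \frac{4\beta L(f)R}{(k+1)^2},
\end{equation}
where $\beta$ is the backtracking factor and $R$ is a squared radius associated with the initial level set.

The proof in \cite{hct} follows \cite{tfy} and works with the gap function $\sigma_k(z)=\min_i[F_i(x_k)-F_i(z)]$. Two inequalities for $\sigma_k$ are derived from the KKT conditions of the subproblem and combined into an energy estimate. However, $R$ only controls points of the initial level set. A further theorem, $F(x_k)\preceq F(x_0)$, is therefore needed before one can pass from $\sigma_k$ to $u_0$. For both of these steps, \cite{hct} refers to arguments in earlier papers.

The shortest related proofs that we know treat constant step sizes. Huang \cite[Theorem 4.1]{huang26} removes the multipliers by using the strong convexity of the subproblem. Nguyen \cite[Section 5]{nguyen}, working over probability measures, starts from a single one-step inequality with multipliers. Both obtain the rate from an energy built on $\sigma_k$. Both also prove the level set theorem separately, using the quantities $F_i(x_k)+\frac L2\|x_k-x_{k-1}\|^2$. A smoothing method with the present backtracking rule is studied in \cite{huang25}, where the iterates are assumed to stay in a compact level set.

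The contributions of this paper are the following.
\begin{itemize}
\item We replace the functions $\sigma_k(z)$ by numbers $s_k$, obtained by summing the optimal values of the subproblems backwards from the last iterate. Since $s_k$ does not depend on $z$, the comparison point may move from one step to the next. As a result, the second energy and the separate level set theorem are no longer needed.
\item We obtain a self-contained proof of \eqref{target}, with $2$ in place of $4$, when the first trial estimate is at most $\beta L(f)$. A condition of this kind is used tacitly in \cite{hct}, and we show that \eqref{target} is false without one. Our theorem covers every initial estimate and allows extended-valued $g_i$.
\end{itemize}

The other ingredients are known. The test point in Proposition \ref{prop:step} and the shape of the energy come from the scalar theory; see \cite{tseng,cd} and \cite[Appendix A]{bm}. Carrying auxiliary numbers in place of function values is in the spirit of Nesterov's estimate sequences \cite{nesterovbook}. Strong convexity is used as in \cite{huang26}, comparison with the current iterate also underlies the level set theorems of \cite{tfy,huang26,nguyen}, and Lemma \ref{lem:par} is the computation of \cite{sgb}.

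Section \ref{sec:prelim} fixes the notation and recalls two elementary inequalities. Section \ref{sec:alg} describes the algorithm and its parameters. Section \ref{sec:rate} proves the rate, and Section \ref{sec:concl} concludes.

\section{Preliminary Results}\label{sec:prelim}

We use the Euclidean inner product and norm. For $u,v\in(\mathbb{R}\cup\{+\infty\})^m$, we write $u\preceq v$ if $u_i\le v_i$ for all $i$, and $u\prec v$ if $u_i<v_i$ for all $i$. Put $e_m=(1,\dots,1)^T$, $\dom F=\bigcap_i\dom g_i$, and
\[
\mathcal{L}_F(c):=\{x\in\mathbb{R}^n \mid F(x)\preceq c\},\qquad c\in\mathbb{R}^m.
\]
The following assumption is always in force.

\begin{assumption}\label{ass:smooth}
Each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, and $\nabla f_i$ is Lipschitz continuous with constant $L(f)>0$. Each $g_i:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is closed and convex, and $\dom F\neq\emptyset$.
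\end{assumption}

The descent lemma \cite[Proposition A.24]{bertsekas} states that, for $L\ge L(f)$ and all $p,y\in\mathbb{R}^n$,
\begin{equation}\label{descent}
f_i(p)\le f_i(y)+\langle\nabla f_i(y),p-y\rangle+\frac L2\|p-y\|^2,\qquad i=1,\dots,m.
\end{equation}
We also use the quadratic growth of a strongly convex function.

\begin{lemma}\label{lem:growth}
If $p$ minimizes a proper $L$-strongly convex function $\varphi$, then $\varphi(p)\le\varphi(w)-\frac L2\|p-w\|^2$ for all $w$.
\end{lemma}

\begin{proof}
For $0<\tau<1$,
\[
\varphi(p)\le\varphi((1-\tau)p+\tau w)\le(1-\tau)\varphi(p)+\tau\varphi(w)-\tfrac L2\tau(1-\tau)\|p-w\|^2.
\]
Subtract $(1-\tau)\varphi(p)$, divide by $\tau$, and let $\tau\to0$.
\end{proof}

A point $x\in\dom F$ is weakly Pareto optimal if no $z$ satisfies $F(z)\prec F(x)$. Let $X^*$ be the set of such points. The merit function of \cite{merit} is, for $x\in\dom F$,
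\begin{equation}\label{merit}
u_0(x):=\sup_{z\in\mathbb{R}^n}\min_{i}\,[F_i(x)-F_i(z)]
=\sup\{s\in\mathbb{R}\mid \mathcal{L}_F(F(x)-se_m)\neq\emptyset\}.
\end{equation}
It is nonnegative and vanishes exactly on $X^*$.

\section{The accelerated proximal gradient method with backtracking}\label{sec:alg}

For $x\in\dom F$, $y\in\mathbb{R}^n$ and $L>0$, the subproblem of \cite{tfy,hct} minimizes
\begin{equation}\label{sub}
\varphi_L(z;x,y):=\max_{i}\big[f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x)\big]+\frac L2\|z-y\|^2
\end{equation}
over $z$. This function is proper, closed and $L$-strongly convex. Hence it has a unique minimizer $p_L(x,y)$, which lies in $\dom F$.

\medskip
\noindent\textbf{Algorithm 1} (\cite{hct}). Choose $x_{-1}=x_0\in\dom F$, $L_{-1}>0$, $\beta>1$ and $\sigma>1$, and put $t_{-1}=0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Set $L_k\leftarrow L_{k-1}/\sigma$.
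\item Compute
\begin{equation}\label{step}
t_k=\frac{1+\sqrt{1+4(L_k/L_{k-1})t_{k-1}^2}}{2},\quad
y_k=x_k+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\quad
x_{k+1}=p_{L_k}(x_k,y_k).
\end{equation}
\item If \eqref{descent} holds for $(p,y,L)=(x_{k+1},y_k,L_k)$, accept these values. Otherwise set $L_k\leftarrow\beta L_k$ and return to Step 2.
\end{enumerate}

This is the iteration analysed in \cite[Section 4]{hct}. The pseudocode printed there shifts the indices in the extrapolation step, and it writes the test with the Jacobian of $F$, which need not exist. We use the indices and the test on $f$ that the proof in \cite{hct} requires, as does \cite{huang25}. We omit the stopping rule, which only truncates the sequence.

The rate is proved under the assumption used in \cite{tfy,hct}.

\begin{assumption}\label{ass:R}
For each $x\in\mathcal{L}_F(F(x_0))$ there is $x^*\in X^*$ with $F(x^*)\preceq F(x)$, and
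\[
R:=\sup_{F^*\in F(X^*\cap\mathcal{L}_F(F(x_0)))}\ \inf_{z\in F^{-1}(\{F^*\})}\|x_0-z\|^2<\infty .
\]
\end{assumption}

From now on, all symbols denote accepted values. Clearly $t_0=1$ and $t_k\ge1$ for $k\ge0$. Put
\[
A_k:=\frac{t_{k-1}^2}{L_{k-1}},\qquad \bar L:=\max\{L_{-1}/\sigma,\ \beta L(f)\},
\]
so that $A_0=0$ and $A_k>0$ for $k\ge1$.

\begin{lemma}\label{lem:par}
Every line search terminates, and

(i) $L_k\le\max\{\sigma^{-k-1}L_{-1},\beta L(f)\}\le\bar L$ for $k\ge0$;

(ii) $A_k=(1-1/t_k)A_{k+1}$ for $k\ge0$;

(iii) $A_k\ge(k+1)^2/(4\bar L)$ for $k\ge1$.
\end{lemma}

\begin{proof}
By \eqref{descent}, only values below $L(f)$ can be rejected. So the search ends, with $L_k=L_{k-1}/\sigma$ or $L_k<\beta L(f)$, and (i) follows by induction. The formula for $t_k$ gives $t_k^2-t_k=L_kA_k$, which is (ii). It also gives $t_k\ge\frac12+\sqrt{L_kA_k}$, that is,
\begin{equation}\label{sqrtA}
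\sqrt{A_{k+1}}\ge\sqrt{A_k}+\frac1{2\sqrt{L_k}}.
\end{equation}
Together with $A_1=1/L_0$ and (i), this proves (iii).
\end{proof}

\section{Convergence Rate}\label{sec:rate}

Write $\varphi_k:=\varphi_{L_k}(\,\cdot\,;x_k,y_k)$ and $v_k:=x_{k-1}+t_{k-1}(x_k-x_{k-1})$. Let $\{s_k\}_{k\ge0}$ be any real sequence with
\begin{equation}\label{s}
s_{k+1}-s_k=\varphi_k(x_{k+1}).
\end{equation}
One of its terms can be prescribed freely. Define
\[
C_k:=\mathcal{L}_F(F(x_k)-s_ke_m),\qquad E_k(z):=2A_ks_k+\|v_k-z\|^2 .
\]
Note that $E_0(z)=\|x_0-z\|^2$, and that $x_k\in C_k$ exactly when $s_k\le0$.

\begin{proposition}\label{prop:step}
For every $k\ge0$, we have $C_{k+1}\subseteq C_k$ and
\begin{equation}\label{key}
E_{k+1}(z)\le E_k(z)\qquad\text{for all } z\in C_k .
\end{equation}
\end{proposition}

\begin{proof}
The test in Step 3 gives $F_i(x_{k+1})-F_i(x_k)\le\varphi_k(x_{k+1})=s_{k+1}-s_k$ for every $i$. This proves the inclusion.

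Let $z\in C_k$ and $w:=x_k+(z-x_k)/t_k$. By the convexity of $f_i$ and of $F_i$, the $i$th bracket in $\varphi_k(w)$ is at most
\[
F_i(w)-F_i(x_k)\le\frac{F_i(z)-F_i(x_k)}{t_k}\le-\frac{s_k}{t_k}.
\]
Lemma \ref{lem:growth}, applied to $\varphi_k$, therefore gives
\[
s_{k+1}-s_k\le-\frac{s_k}{t_k}+\frac{L_k}2\|y_k-w\|^2-\frac{L_k}2\|x_{k+1}-w\|^2 .
\]
By \eqref{step}, $t_k(y_k-w)=v_k-z$ and $t_k(x_{k+1}-w)=v_{k+1}-z$. Multiplying by $2A_{k+1}=2t_k^2/L_k$ and using Lemma \ref{lem:par}(ii), we get
\[
2A_{k+1}s_{k+1}-2A_ks_k\le\|v_k-z\|^2-\|v_{k+1}-z\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:smooth} and \ref{ass:R}, Algorithm 1 satisfies
\[
u_0(x_N)\le\frac{R}{2A_N}\le\frac{2\bar LR}{(N+1)^2}\qquad\text{for all } N\ge1 .
\]
In particular, \eqref{target} holds for all $k\ge1$ whenever the first trial estimate $L_{-1}/\sigma$ is at most $2\beta L(f)$.
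\end{theorem}

\begin{proof}
Let $s>0$ and $x\in\mathcal{L}_F(F(x_N)-se_m)$. By \eqref{merit} and Lemma \ref{lem:par}(iii), it suffices to show that $2A_Ns\le R$. Choose the sequence \eqref{s} with $s_N=s$, so that $x\in C_N$.

If $s_k\le0$ and $E_k(x_k)\le0$, then the same holds at $k+1$. Indeed, $x_k\in C_k$ and $v_{k+1}-x_{k+1}=(1-1/t_k)(v_{k+1}-x_k)$, so \eqref{key} gives
\begin{equation}\label{chain}
2A_{k+1}s_{k+1}\le E_{k+1}(x_{k+1})\le E_{k+1}(x_k)\le E_k(x_k)\le0 .
\end{equation}
Since $E_0(x_0)=0$ and $s_N>0$, we must have $s_0>0$. Hence $C_N\subseteq C_0\subseteq\mathcal{L}_F(F(x_0))$.

Assumption \ref{ass:R} now provides $x^*\in X^*$ with $F(x^*)\preceq F(x)\preceq F(x_0)$. Every $z$ with $F(z)=F(x^*)$ lies in $C_N$, and thus in $C_k$ for all $k\le N$. By \eqref{key},
\[
2A_Ns\le E_N(z)\le E_0(z)=\|x_0-z\|^2 .
\]
The infimum of the right side over these $z$ is at most $R$.
\end{proof}

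The level set theorem, which earlier proofs need as an input, is here a by-product.

\begin{corollary}
Under the same assumptions, $F(x_k)\preceq F(x_0)$ for all $k$, and all accumulation points of $\{x_k\}$ lie in $X^*$.
\end{corollary}

\begin{proof}
Choose $s_0=0$. Then \eqref{chain} gives $s_k\le0$ for all $k$, so $x_k\in C_k\subseteq C_0=\mathcal{L}_F(F(x_0))$. This set is closed, so any accumulation point $\bar x$ lies in $\dom F$. On $\dom F$, the function $u_0$ is a supremum of lower semicontinuous functions, and so it is lower semicontinuous. Theorem \ref{thm:main} then gives $u_0(\bar x)=0$.
\end{proof}

In \cite{hct}, the estimate \eqref{target} is stated with no restriction on $k$ or on the initial estimate. The next two remarks show that restrictions are necessary, and that they affect only the first iterations.

\begin{remark}
Let $m=n=1$, $f_1(x)=x^2/2$, $g_1(x)=M|x|$ with $M\ge0$, and $x_0=1$. Then $L(f)=R=1$ and $u_0(x_0)=M+\frac12$. So \eqref{target} fails at $k=0$ if $M\ge4\beta$.

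Now take $M=0$ and fix $k$ with $(k+1)^2>8\beta$. If $L_{-1}\ge\sigma^k$, each of the first $k$ iterations accepts its first trial. Then $t_0,\dots,t_{k-1}$ do not depend on $L_{-1}$, and $x_{j+1}=(1-\sigma^{j+1}/L_{-1})y_j$ for $j<k$. As $L_{-1}\to\infty$, we get $x_k\to1$ and $u_0(x_k)\to\frac12>4\beta/(k+1)^2$. So \eqref{target} fails for large $L_{-1}$.
\end{remark}

\begin{remark}
For arbitrary $L_{-1}$, let $k_0\ge0$ be the least integer with $\sigma^{-k_0-1}L_{-1}\le\beta L(f)$. By Lemma \ref{lem:par}(i), $L_k\le\beta L(f)$ for $k\ge k_0$, and so $A_{k_0+1}\ge1/(\beta L(f))$. Summing \eqref{sqrtA} from $k_0+1$ and applying Theorem \ref{thm:main} gives
\[
u_0(x_k)\le\frac{2\beta L(f)R}{(k+1-k_0)^2},\qquad k>k_0 .
\]
If $k\ge\max\{1,4k_0\}$, then $k>k_0$ and $k+1-k_0\ge\frac34(k+1)$. Since $2\cdot\frac{16}{9}<4$, the estimate \eqref{target} holds for all such $k$.
\end{remark}

\section{Conclusion}\label{sec:concl}

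We have proved the $O(1/k^2)$ rate of multiobjective FISTA with nonmonotone backtracking from the single inequality \eqref{key}. The optimal values of the subproblems define nested level sets $C_k$, and on these sets the energy of scalar FISTA does not increase, whatever the sign of $s_k$. At the current iterate, the inequality places the sets inside the initial level set. At a fixed point of the last set, it gives the rate.

\end{document}
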